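# On the Asymptotic Equivalence of Envelope-Correlation and Mean-Square-Error Estimators of Conditionally Independent Speech Amplitudes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Speech enhancement systems are commonly designed to minimize the mean-square error (MSE) of short-time spectral amplitudes (STSA), but are often judged by Short-Time Objective Intelligibility (STOI), which is built on envelope linear correlation (ELC). Kolbæk, Tan and Jensen derived that, for conditionally independent amplitudes, the ELC-optimal estimator approaches an affine transformation of the minimum-MSE estimator as the envelope grows. In this paper we prove their result by applying Chebyshev's inequality to a single linear combination of the amplitudes. If the average second moment of the amplitudes has a finite limit, the mean-square difference between the two estimates, after matching offset and scale, tends to zero. If, in addition, the sample variance of the clean envelope stays away from zero, so that it is not asymptotically flat, the difference in expected ELC tends to zero. Both conditions are implicit in the original derivation, and neither can simply be omitted. The proof uses no law of large numbers and gives explicit bounds for every envelope length.

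**Index Terms**—Speech enhancement, speech intelligibility, envelope linear correlation, minimum mean-square error estimator.

## I. Introduction

The minimum mean-square error (MMSE) estimator of short-time spectral amplitudes (STSA) [1] is a standard tool in speech enhancement. The intelligibility of the enhanced speech, however, is often predicted by Short-Time Objective Intelligibility (STOI) [2], which correlates clean and processed temporal envelopes. It is therefore of interest to know how much is lost by optimizing the former criterion when the latter is the target.

In [3], neural networks trained on envelope linear correlation (ELC), an approximation of STOI, were found to perform much like networks trained on mean-square error (MSE). In [4], Kolbæk, Tan and Jensen gave a theoretical explanation. They introduced the maximum mean envelope linear correlation (MMELC) estimator and derived that, under conditional independence, it is asymptotically an affine transformation of the STSA-MMSE estimator and attains the same expected ELC. Their derivation, which also appears in [5], is the only one we are aware of.

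In [4] the MMELC estimator is first computed with Lagrange multipliers. The result is the expectation of a ratio, which is then factorized by using the strong law of large numbers twice and inserting the limits into three expectations. This route leaves two points to be settled. The limits are taken inside expectations whose denominators can be arbitrarily small. Also, each entry on both sides of the factorization tends to zero, so the subsequent normalization requires control of the relative error.

In this paper we avoid the factorization altogether. Which of two estimates correlates better with the clean envelope depends only on the sign of one linear combination of the clean amplitudes, and the variance of this combination is at most the largest variance of a single amplitude. Hence, an estimate far from the MMSE estimate rarely outperforms it, and cannot be optimal. The device of comparing the mean with a competitor by projecting onto their difference and applying Chebyshev's inequality is known from robust mean estimation, where it was used by Lugosi and Mendelson [6, proof of Lemma 1]. We combine it with the boundedness of a correlation coefficient. This proves the equivalence, in mean square and in expected ELC, under conditions weaker than those used in [4].

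## II. Speech Envelopes and STOI

We use the signal model of [4]. For a fixed one-third octave band, let $A_j$ and $R_j$ denote the clean and noisy amplitudes in frame $j$, and let $A=[A_1,\dots,A_N]^T$, $N\ge2$, be the clean envelope vector. Furthermore, let

$$
H=I_N-\frac1N\mathbf 1\mathbf 1^T,\qquad e(x)=\frac{Hx}{\|Hx\|}, \tag{1}
$$

where $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $e(x)=0$ if $Hx=0$. The matrix $H$ is the orthogonal projection that removes the sample mean. The ELC between $A$ and an estimate $\hat a$ is $e(A)^Te(\hat a)$. Apart from a clipping step, which is omitted here as in [4], STOI is an average of such terms.

Unless otherwise stated, the noisy observations $r_1,r_2,\dots$ are fixed, and all probabilities and expectations are conditional on them.

## III. The Envelope Linear Correlation Estimator

The expected ELC of an estimate $\hat a$ is

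$$
\Gamma(\hat a)=\alpha^Te(\hat a),\qquad \alpha=\mathbb E[e(A)], \tag{2}
$$

and an MMELC estimate is a maximizer of $\Gamma$. Since $\Gamma$ is unaffected by offsets and positive scale factors, we fix a maximizer $u$ with zero sample mean and unit norm. By the Cauchy–Schwarz inequality, $u=\alpha/\|\alpha\|$ if $\alpha\ne0$, while any choice is optimal if $\alpha=0$. The proof in Sec. IV does not use this formula, only that $u$ performs at least as well as the STSA-MMSE estimate.

## IV. Relation to the STSA-MMSE Estimator

The STSA-MMSE estimate is the conditional mean, $\hat a_{MMSE}=\mathbb E[A]$. Let

$$
Z=HA,\qquad L=\|Z\|,\qquad z=\mathbb E[Z]=H\hat a_{MMSE}, \tag{3}
$$

so that $z$ is the STSA-MMSE estimate with its sample mean removed. We scale the MMELC estimate as in [4, Eq. (20)], and define its advantage $\Delta$ in expected ELC:

$$
\hat a_{MMELC}=\|z\|\,u,\qquad \Delta=\Gamma(u)-\Gamma(\hat a_{MMSE})\ge0. \tag{4}
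$$

The result of [4, Sec. V] is that $\hat a_{MMELC}$ approaches $z$, and $\Delta$ vanishes, as $N\to\infty$. The vectors grow in dimension, and [4] does not specify a mode of convergence. We measure their difference by the STSA-MSE cost of [4, Eq. (22)], i.e., by the squared distance per frame. Other modes of convergence are treated in the Appendix, which the present section does not rely on.

### A. Assumptions and Main Result

Let

$$
p_N=\frac1N\sum_{j=1}^N\mathbb E[A_j^2],\qquad v_N=\max_{j\le N}\operatorname{Var}(A_j), \tag{5}
$$

and consider the following conditions.

- **(A1)** Given the observations, $A_1,A_2,\dots$ are independent and have finite variances.
- **(A2)** $p_N$ converges to a finite limit.
- **(A3)** $\Pr(L\le c\sqrt N)\to0$ for some $c>0$.

Condition (A1) is stated in [4], and the other two are implicit in its Appendix B. There, the averages of $A_j$ and $A_j^2$ are taken to converge almost surely to the finite limits $\mu_1$ and $\mu_2$ of their expectations, and the derivation divides by $\sigma=(\mu_2-\mu_1^2)^{1/2}$. This includes (A2), and it gives $L/\sqrt N\to\sigma>0$, which implies (A3).

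**Theorem.** *Under (A1), for every $N\ge2$ and $t>0$,*

$$
\frac1N\|\hat a_{MMELC}-z\|^2\le\sqrt{\frac{32\,p_Nv_N}{N}}, \tag{6}
$$

$$
\Delta\le2\Pr(L\le t)+\frac{2\sqrt{v_N}}{t}. \tag{7}
$$

*Under (A1) and (A2), the left-hand side of Eq. (6) tends to zero as $N\to\infty$. Under (A1)–(A3), also $\Delta\to0$.*

### B. Proof

Let $d=u-e(\hat a_{MMSE})$. If $d=0$, both left-hand sides are zero. Otherwise, let $w=d/\|d\|$ and define

$$
X=w^TZ,\qquad Y=w^Te(A),\qquad D=\tfrac12\|z\|\,\|d\|=\tfrac12\|\hat a_{MMELC}-z\|.
$$

Then $X=LY$, $|Y|\le1$, and

$$
\mathbb E[Y]=\frac{\Delta}{\|d\|}\ge0,\qquad \mathbb E[X]=-D,\qquad \operatorname{Var}(X)\le v_N. \tag{8}
$$

The first relation follows from Eq. (2). The second is trivial for $z=0$, and otherwise holds because $u$ and $z/\|z\|$ are unit vectors, so that $d^Tz/\|z\|=-\|d\|^2/2$. For the third, $Hw=w$ gives $X=\sum_jw_jA_j$, which has variance $\sum_jw_j^2\operatorname{Var}(A_j)$.

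To prove Eq. (6), we may assume $D>0$. The quantity $Y^2+Y$ is at most 2, and it is positive only if $X>0$. Hence, by Eq. (8) and Chebyshev's inequality,

$$
\mathbb E[Y^2]\le\mathbb E[Y^2+Y]\le2\Pr(X>0)\le\frac{2v_N}{D^2}. \tag{9}
$$

Since $L\le\|A\|$, the Cauchy–Schwarz inequality now gives

$$
D^2=\big(\mathbb E[LY]\big)^2\le\mathbb E[L^2]\,\mathbb E[Y^2]\le\frac{2Np_Nv_N}{D^2}. \tag{10}
$$

Thus $4D^2/N\le\sqrt{32p_Nv_N/N}$, which is Eq. (6).

To prove Eq. (7), use $Y\le1$ when $L\le t$, and $Y=X/L\le|X+D|/t$ when $L>t$. As $\|d\|\le2$ and $\mathbb E|X+D|\le\sqrt{v_N}$ by Eq. (8),

$$
\Delta\le2\,\mathbb E[Y]\le2\Pr(L\le t)+\frac{2\sqrt{v_N}}{t}.
$$

Finally, (A2) gives $\mathbb E[A_N^2]/N=p_N-\frac{N-1}{N}p_{N-1}\to0$, and therefore $v_N/N\to0$. The two limits follow from Eq. (6) and from Eq. (7) with $t=c\sqrt N$. ∎

### C. Interpretation

In words, under (A1)–(A3) the ELC-optimal estimate of a long envelope is essentially the STSA-MMSE estimate with its mean removed, and nothing is gained asymptotically by optimizing ELC directly. If the conditions hold for almost every noisy observation, the ELC advantage also vanishes after averaging over the observations, since $0\le\Delta\le2$.

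If $\|z\|^2/N$ stays away from zero, dividing Eq. (6) by this quantity gives the unit-norm form $\big\|u-z/\|z\|\big\|\to0$ of [4, Eq. (19)].

Note that independence was used only to bound $\operatorname{Var}(X)$. The theorem therefore holds for conditionally uncorrelated amplitudes. For arbitrarily correlated amplitudes with finite variances, e.g., from overlapping frames, Eqs. (6) and (7) remain valid with $v_N$ replaced by the largest eigenvalue of the conditional covariance matrix of $A$.

## V. Examples

Two examples show that the conditions left implicit in [4] cannot simply be omitted.

### A. Unbounded Average Power

Let $A_j=1$ for odd $j$. For even $j$, independently, let $A_j=2\cdot4^j$ with probability $4^{-j}$, and $A_j=0$ otherwise. Then (A1) holds. So does (A3), because almost surely only finitely many peaks occur.

With probability at least $14/15$, the envelope equals $a=[1,0,1,0,\dots]^T$, whereas $\hat a_{MMSE}=2\cdot\mathbf 1-a$. Hence, for every $N\ge2$,

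$$
\Gamma(\hat a_{MMSE})=-\Gamma(a)\le-\frac{13}{15}. \tag{11}
$$

It follows that $\Delta\ge26/15$. It also follows that $u^Tz<0$, so $\|\hat a_{MMELC}-z\|^2/N\ge2\|z\|^2/N\to1/2$. Both limits thus fail without (A2).

### B. An Asymptotically Flat Envelope

Keep $A_2$ as above and let $A_j=1$ for all other $j$. Now (A1) and (A2) hold. However, $e(A)$ equals $e(\hat a_{MMSE})$ with probability $1/16$ and $-e(\hat a_{MMSE})$ otherwise, so $\Delta=7/4$ for every $N\ge2$. The limit $\Delta\to0$ thus fails without (A3).

## VI. Conclusion

We have given a short proof of the asymptotic equivalence of the MMELC and STSA-MMSE estimators found in [4]. For conditionally independent amplitudes with convergent average power, the two estimates agree asymptotically in mean square, up to offset and scale. If the sample variance of the clean envelope also stays away from zero, the difference in expected ELC vanishes. The proof needs only the mean and variance of one linear combination of the amplitudes, together with the inequalities of Chebyshev and Cauchy–Schwarz.

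## Appendix: Other Modes of Convergence

The limit in [4] may also be read one entry at a time. This appendix establishes that reading, by supplying the estimate needed to pass the almost sure limits of [4] through the expectation. We assume (A1) and the conditions used in [4, Appendix B], namely

$$
\lim_{N\to\infty}\frac1N\sum_{j=1}^NA_j^k=\lim_{N\to\infty}\frac1N\sum_{j=1}^N\mathbb E[A_j^k]=\mu_k\quad\text{almost surely},\quad k=1,2, \tag{12}
$$

with $\mu_1,\mu_2$ finite and $\sigma^2=\mu_2-\mu_1^2>0$. Let $s=\sigma\sqrt N$, and note that $s\alpha$ maximizes $\Gamma$. We show the following.

- **(i)** For each fixed $i$, $s\alpha_i-z_i\to0$.
- **(ii)** If $v_N$ is bounded, then $\|\hat a_{MMELC}-z\|\to0$, without division by $N$.

For any unit vector $w$, let $X=w^TZ$ and $Y=w^Te(A)$. Since $Y^2(1+L^2)\le1+X^2$, the Cauchy–Schwarz inequality gives

$$
\big|\mathbb E[sY-X]\big|=\big|\mathbb E[(s-L)Y]\big|\le\varepsilon_N\sqrt{1+\mathbb E[X^2]},\qquad 
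\varepsilon_N^2=\mathbb E\left[\frac{(s-L)^2}{1+L^2}\right]. \tag{13}
$$

Both claims follow once $\varepsilon_N\to0$. For (i), take $w$ to be the $i$th coordinate vector and use $\mathbb E[Z_i^2]\le2\mathbb E[A_i^2]+2p_N$. For (ii), take $w$ as in Sec. IV-B, so that Eqs. (8) and (13) give $D^2\le\varepsilon_N^2(1+v_N+D^2)$.

To see that $\varepsilon_N\to0$, write $L=L_N$ and $G_N=N/(1+L_N^2)$. The integrand of $\varepsilon_N^2$ tends to zero almost surely by Eq. (12), and it is at most $1+\sigma^2G_N$. Almost sure convergence with bounded second moments implies convergence in mean, so it suffices to bound $\mathbb E[G_N^2]$.

Let $n=\lceil N/2\rceil$, and let $Q$ be the sum of squared deviations of $A_{n+1},\dots,A_N$ from their own sample mean. Then $Q$ is independent of $G_n$, and subtracting partial sums in Eq. (12) gives $Q/N\to\sigma^2/2$ almost surely. Hence $\Pr(Q<\sigma^2N/4)\le1/8$ for all $N$ greater than some $N_0\ge2$.

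A sample mean minimizes the sum of squared deviations, so $L_N^2\ge L_n^2+Q$. Thus $G_N\le4/\sigma^2$ when $Q\ge\sigma^2N/4$, and $G_N\le2G_n$ always. Therefore,

$$
\mathbb E[G_N^2]\le\frac{16}{\sigma^4}+\frac12\,\mathbb E[G_n^2],\qquad N>N_0. \tag{14}
$$

Since $G_N\le N$, induction gives $\mathbb E[G_N^2]\le\max(N_0^2,\,32/\sigma^4)$ for all $N$. ∎
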